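# $W_K, W_V$ Survive Normalisation: On Query Weight Elimination with a Few Extra Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention is invariant under any change of basis of the residual stream, but normalisation is not. Karbevski and Mijoski used the invariance to set $W_Q=I$ in every layer of a transformer without normalisation, provided that its MLPs have no skip connection or its layers share weights. We relax both restrictions.

First, $k$ extra coordinates can carry the norm while the others carry the queries. For width $d$, $h$ heads and $m=d-d/h$, the choice $k=m$ extends their reductions exactly to RMSNorm and LayerNorm. Without MLP skips, the choice $k=o(d)$ still saves $(1-o(1))d^2$ parameters per layer, and it changes only the normalisation denominators. We determine the optimal worst-case mean-square distortion of such a linear reparametrisation: it is exactly $2(m-k)/(m(k+2))$.

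Second, we treat the standard architecture, with normalisation, both skips and unshared weights. Every such transformer of width $d$ and depth $L$ is a uniform limit of transformers with $W_Q=I$, width $d+3$ ($d+4$ for gated MLPs) and depth $4L$. Their size depends on neither the accuracy nor the context length. For GELU and SiLU, depth $L$ suffices at width $2d-d/h+2$, with MLP width logarithmic in the inverse error.

## 1 Introduction

An attention layer with $W_Q=I$ can compute the queries $xW$ if its residual stream stores $xW$ in place of $x$. A normalised layer then divides by the length of $xW$, where the original divided by the length of $x$. Moreover, a skip connection around the MLP carries the same basis into the next layer, which needs a different one.

We address the two obstructions in turn. **(i) Normalisation.** We store $(x\Theta,xG)$, where $\Theta$ exposes the queries and a thin matrix $G$ restores the length. Both parts are linear in $x$, so the existing output projections keep them up to date. **(ii) The MLP skip.** If one coordinate is much larger than the others, normalisation divides by that coordinate. Two successive normalisations then recover the unnormalised stream together with its length, and both can be rewritten in the form that the next layer needs.

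Section 2 states the reduction with normalisation and its matching lower bound. Section 3 treats both skip connections. Section 4 discusses scope. The proofs are in Appendices A–D.

**Related work.** Graef (2024) eliminated $W_Q$ in skipless transformers. Karbevski & Mijoski (2026) proved elimination in one layer (their Theorem B.2), in all layers when only attention has a skip (Theorem B.7), and under weight sharing (Theorem B.8). All three exclude normalisation. Their Appendix D studies a single LayerNorm, but does not produce a finite reduced network. Our Lemma B.3 extends their intertwining argument and uses the per-head symmetry described by them and by Wang & Wang (2025). Mijoski & Karbevski (2026) absorb an unnormalised ReLU or GELU skip with $d$ extra neurons, using $\sigma(z)-\sigma(-z)=z$.

Orthogonal changes of basis pass through RMSNorm, and pre-norm LayerNorm reduces to RMSNorm (Jiang et al., 2023; Ashkboos et al., 2024). Konda (2026) shows that, for generic LLaMA-style decoders of a fixed shape, no other change of basis of the stream preserves the function on soft tokens. This motivates enlarging the stream.

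Several of our tools are borrowed. Estimating a normaliser from a few coordinates appears in the partial RMSNorm of Zhang & Sennrich (2019). Our sketch is the random projection of Johnson & Lindenstrauss (1984). Lemma B.1 is a block version of rank reduction in factor analysis (see Shapiro, 1982). Akyürek et al. (2023) use large coordinates to bypass LayerNorm and to divide with it, and Qiu et al. (2026) study such rescaling in trained models. Extracting polynomials from an activation by finite differences is classical (Pinkus, 1999).

## 2 The Reparametrisation Through Normalisation

**Notation.** Vectors are rows, $|\cdot|$ is the Euclidean norm, and $\|X\|$ is the largest norm of a row of $X$. A transformer $T$ has width $d=hd_k$, with $h\ge2$ heads, and $L$ blocks

$$Z=X+\mathrm{MHA}_\ell(\mathrm{Norm}(X)),\qquad X'=sZ+\mathrm{MLP}_\ell(\mathrm{Norm}(Z)).\tag{1}$$

Here $s=0$ is the attention-skip-only architecture and $s=1$ is the standard one. Each MLP has one hidden layer of width $N$, possibly gated. The normalisers have learned gains and $\varepsilon>0$. We put $\iota=0$ for RMSNorm and $\iota=1$ for LayerNorm.

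The input is a sum of token and positional embeddings. The output passes through a final normaliser and an untied LM head. There are no biases. The mask is arbitrary, provided each position attends to at least one position.

We call $T$ *regular* if every $W_Q$ is invertible and no pre-attention gain vanishes. This holds for almost all weights.

A transformer of width $D\ge d$ is *query-free* if it has the form (1) with $W_Q=I_D$ in every block. Its $h$ heads occupy slices of at least $d_k$ coordinates each. Our constructions also work at any larger width, so equal slices are obtained by rounding $D$ up to a multiple of $h$.

By Lemma A.1 we may write every normaliser of $T$ as

$$\nu(x)=x/\rho(x),\qquad \rho(x)=\sqrt{1+|x|^2}.$$

From now on, the weights of $T$ are those of this normal form.

**Sketched denominators.** For $E\in\mathbb R^{d\times(d+k)}$, define

$$\xi_E(x)=\frac{\rho(xE)^2}{\rho(x)^2}-1,\qquad \nu_E(x)=\frac{x}{\rho(xE)}=\frac{\nu(x)}{\sqrt{1+\xi_E(x)}}.$$

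Given $\mathbf E=(E_1,\dots,E_L)$, let $T_{\mathbf E}$ be $T$ with both normalisers of block $\ell$ replaced by $\nu_{E_\ell}$. It has the same weights as $T$, and only scalar denominators differ. Put

$$m=d-d_k,\qquad \Delta_k^2=\frac{2(m-k)}{m(k+2)}.$$

One local quantity enters the error bound. Run the unmodified attention sublayer of block $\ell$ on the stream $(x_a)$ that enters this block in $T_{\mathbf E}$. Let $\pi^i_{ab}$ be the attention weights of head $i$, and let $\Lambda$ be the largest absolute unmasked logit. Define

$$v_b^i=\nu(x_b)W_V^iW_O^i,\qquad z_a^*=x_a+\sum_{i,b}\pi^i_{ab}v^i_b,$$

$$\chi_\ell=(1+\Lambda)\Big(1+\max_a\frac{\sum_{i,b}\pi^i_{ab}|v_b^i|}{\rho(z_a^*)}\Big).\tag{2}$$

Since $|\nu|\le1\le\rho$, the weights of this one sublayer bound $\chi_\ell$ for all inputs.

**Theorem 2.1 (Attention-Skip-Only Elimination with Normalisation).** *Let $T$ be regular with $s=0$, and let $1\le k\le m$. There are independent random matrices $E_1,\dots,E_L$, chosen without reference to the input, with the following properties.*

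*(a) For every outcome, $T_{\mathbf E}$ is computed exactly by a query-free transformer with $s=0$, depth $L$, width $d+k+\iota$ and MLP width $N$.*

*(b) For every fixed $x$, we have $\mathbb E\,\xi_{E_\ell}(x)^2\le\Delta_k^2$. If $k=m$, then $T_{\mathbf E}=T$ on all inputs.*

*(c) Fix an input of length at most $n$ and $p\in(0,1)$, and suppose that*

$$\theta:=4\sqrt{\frac{\log\big(2Ln^2(h+2)^2/p\big)}{k}}\le1.$$

*With probability at least $1-p$, the following hold throughout the forward pass of $T_{\mathbf E}$:*

- *$|\xi|\le\theta$ at every pre-attention normaliser;*
- *$|\xi|\le3\theta$ at the pre-MLP normaliser of every block with $\theta\chi_\ell\le1/32$.*

*(d) Let $\Gamma_\ell$ be a Lipschitz constant, for $\|\cdot\|$, of the part of $T$ leading from the normalised MLP input of block $\ell$ to the output. On the event in (c), if $\theta\chi_\ell\le1/32$ for all $\ell$, the outputs of $T_{\mathbf E}$ and $T$ differ by at most $19\theta\sum_\ell\chi_\ell\Gamma_\ell$.*

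None of these bounds involves the condition number of $W_Q$. By averaging, for any distribution on inputs of length at most $n$, one deterministic $\mathbf E$ satisfies (c) and (d) on a fraction at least $1-p$ of the inputs.

*Remark 2.2 (Parameter savings).* An ungated block has $4d^2+2dN+2d$ parameters. The reduced block has $3D^2+2DN+2D$, where $D=d+k+\iota$. The saving is $d^2-O(k(d+N))$, and the same estimate holds for gated MLPs. For $N=O(d)$ and $k=o(d)$, this is asymptotically the full 25% of attention parameters saved without normalisation. Meanwhile $\theta\to0$ whenever $k\gg\log(Lnh/p)$. The embeddings and LM head grow by the factor $D/d=1+o(1)$.

**Corollary 2.3 (Single-Layer and Weight-Shared Elimination).** *Let $T$ be regular with $s=1$. At width $2d-d_k+\iota$, with depth and MLP width unchanged, $T$ is computed exactly by a transformer with $W_Q=I$ in any one chosen block. If the blocks of $T$ share their weights, the new blocks do too, and all have $W_Q=I$.*

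**Optimality.** Suppose that a query-free RMSNorm layer stores $xE$ and reproduces the bilinear forms $W^i(W_K^i)^\top$, where $W=(W^1|\cdots|W^h)$ and each $W_K^i$ has rank $d_k$. Then the columns of $E$ split into $h$ groups, and the span of group $i$ contains the columns of $W^i$. We call any $E\in\mathbb R^{d\times(d+k)}$ with this last property a *$k$-lift* of $W$.

**Theorem 2.4 (Optimal Distortion).** *For $0\le k\le m$,*

$$\sup_{W\in\mathrm{GL}(d)}\ \sup_\mu\ \inf_{E\text{ a }k\text{-lift of }W}\ \int\big(|xE|^2-1\big)^2\,d\mu(x)=\frac{2(m-k)}{m(k+2)},$$

*where $\mu$ ranges over probability measures on the unit sphere of $\mathbb R^d$.*

Thus the random construction is optimal in the worst case for every $k\ge1$, even against lifts fitted to the data. In particular, the threshold $k=m$ for a length-preserving lift cannot be lowered.

## 3 Restoring the MLP Skip Connection

Now let $s=1$, with unshared weights. Fix any bound on the norms of the embedded input tokens. We write $\operatorname{dist}(T,T')$ for the supremum of the output difference, in $\|\cdot\|$, over all such inputs of all lengths.

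**Theorem 3.1 (All Skips, Same Depth).** *Let $T$ be regular with $s=1$ and activation GELU or SiLU, and let $1\le k\le m$. The matrices of Theorem 2.1 still satisfy (b) and (c). For every outcome and all sufficiently large $r$, there is a query-free $T'$ with $s=1$, depth $L$, width $d+k+1+\iota$ and MLP width $N+(r+1)(d+1)$, such that*

$$\operatorname{dist}(T_{\mathbf E},T')\le Ce^{-r/\rho_*^2}.$$

*Here $\rho_*$ is one plus the supremum of the denominators occurring in $T_{\mathbf E}$, and $C$ does not depend on $r$. For $k=m$, the bound holds with $T$ in place of $T_{\mathbf E}$.*

If we allow a constant factor in depth, the sketch becomes unnecessary and the size no longer depends on the accuracy.

**Theorem 3.2 (All Skips, Three Extra Coordinates).** *Let $T$ have $s=1$, arbitrary weights, and activation ReLU, GELU or SiLU. For every $\eta>0$ there is a query-free $T'$ with the same activation and normalisation type, both skips, and*

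$$\text{width }d+2+\iota,\qquad\text{depth }4L,\qquad\text{MLP width }\max(N,2d+2),$$

*such that $\operatorname{dist}(T,T')\le\eta$. At most $L$ of its attention sublayers are non-zero. For SwiGLU and GeGLU, the same holds at width $d+3+\iota$ and MLP width $\max(N,2d+4)$.*

For the usual choice $N=4d$, the MLP width is unchanged.

## 4 Discussion and Conclusion

**Scope.** The net parameter saving holds for $s=0$ and is asymptotic. The constants in Theorem 2.1(c) are too large to certify it at current model sizes. The exact case $k=m$ and the results of Section 3 concern expressivity, and they increase the parameter count.

The networks of Section 3 are approximations whose weights grow as the error decreases. For fixed regular $T$, the growth in Theorem 3.2 is polynomial in $1/\eta$, of degree $O(L)$. Theorem 2.4 is a lower bound for linear lifts, not for arbitrary retrained networks. We do not treat tied LM heads, rotary positions or training.

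**Conclusion.** Normalisation can be kept in all three reductions of Karbevski and Mijoski, and its worst-case cost for linear reparametrisations is given by an exact formula. In the standard architecture, three extra coordinates (four with gating) and a factor four in depth remove every query matrix to any accuracy.

## A Analysis of Normalised Blocks

We call the embeddings, $W_O$ and $W_{\rm down}$ *writers*. The matrices applied directly after a normaliser are *readers*.

### A.1 Removing and Restoring Gains and Centring

**Lemma A.1 (Normal form).** *Without changing the function of $T$, we may replace every normaliser by $\nu$ and omit the logit scale. If $T$ is regular, the resulting query matrices are invertible.*

*Proof.* LayerNorm is RMSNorm applied to $xP$, where $P$ is the orthogonal projection onto the zero-sum vectors. Multiplying all writers by $P$ replaces the stream by its centred version and changes no normalised value. So it suffices to treat RMSNorm, which is

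$$x\mapsto\frac{\sqrt d\,x\operatorname{diag}(\gamma)}{\sqrt{|x|^2+d\varepsilon}}.$$

Divide the writers by $\sqrt{d\varepsilon}$, absorb $\sqrt d\operatorname{diag}(\gamma)$ into the readers, and absorb the logit scale into $W_K$. □

A *plain network* of width $D'>d$ has the structure (1) with the normaliser $y\mapsto y/\sqrt{|y|^2+\tau^2}$, for some $\tau>0$. It has unscaled logits and $h$ heads of dimension $d_k$. One designated head may carry an additional value coordinate.

**Lemma A.2 (Realisation).** *For each $D'>d$ there is $J_0\in\mathrm{GL}(d)$ with the following property. Every plain network of width $D'$ is computed by a transformer (1) of width $D=D'+\iota$, with the same depth, skips and MLP widths. Each block whose plain query matrix is $\lambda\binom{J_0}{0}$, with $\lambda>0$, gets $W_Q=I_D$.*

*Proof.* Choose $d_k$ *main* coordinates in each slice of $\mathbb R^D$, and call the others *spare*. List the main coordinates first. For RMSNorm, put $J=I_D$ and $J_0=I_d$.

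For LayerNorm, the zero-sum vectors supported on spare coordinates form a space of dimension $D'-d$. Use an orthonormal basis of this space as the last rows of $J\in\mathbb R^{D'\times D}$. Choose the first $d$ rows to complete an orthonormal basis of all zero-sum vectors. Let $J_0$ be the upper-left $d\times d$ block of $J$. If $uJ_0=0$, then $(u,0)J$ is zero-sum and supported on spare coordinates. It therefore lies in the span of the last rows and is also orthogonal to them. Hence $u=0$, and $J_0$ is invertible.

In both cases, store $\beta yJ$ in place of $y$, where $\beta=\sqrt{D\varepsilon}/\tau$. This amounts to multiplying the writers on the right by $\beta J$. With constant gain $\lambda/\sqrt D$, the normaliser outputs

$$\frac{\lambda\,yJ}{\sqrt{|y|^2+\tau^2}}.$$

Take $\lambda=1$ wherever it is not prescribed. Since $JJ^\top=I$, multiplying the readers on the left by $\lambda^{-1}J^\top$ preserves everything they compute.

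In a block of the stated form, the main coordinates of this output are already the required queries. Set $W_Q=I_D$, set the keys to zero on spare coordinates, and rescale the keys to cancel the logit scale. One spare value coordinate holds the additional value, and the rest are zero. □

Our constructions work for every invertible $J_0$. Appending zero coordinates to the plain network therefore gives any larger width.

### A.2 Stability Uniform in the Context Length

Attention with fixed weights is Lipschitz for $\|\cdot\|$ on sequences of bounded tokens, with a constant independent of the length. Indeed, each logit and each value is bounded and Lipschitz, and

$$\|\operatorname{softmax}(a)-\operatorname{softmax}(b)\|_1\le2\|a-b\|_\infty.$$

Its outputs are also bounded independently of the length.

**Lemma A.3 (Stability).** *Let $F_1,\dots,F_q$ be maps on sequences, applied in order to a set of inputs. For some $\delta>0$, let $\Omega_j$ contain the $\delta$-neighbourhood of every token that enters $F_j$. Suppose that, on sequences with tokens in $\Omega_j$, the map $F_j$ is $B$-Lipschitz and $\|\widetilde F_j-F_j\|\le\eta$. For sufficiently small $\eta$, the two compositions differ by at most $\eta\sum_{j=0}^{q-1}B^j$.*

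*Proof.* The errors satisfy $e_0=0$ and $e_j\le\eta+Be_{j-1}$ as long as $e_{j-1}<\delta$. The latter holds by induction once $\eta\sum_{j=0}^{q-1}B^j<\delta$. □

## B Parameter Reduction Theorems

### B.1 Construction of the Lift

**Lemma B.1 (Completion).** *For $W,J_0\in\mathrm{GL}(d)$, there are an invertible $A=\operatorname{diag}(A_1,\dots,A_h)$, with blocks of size $d_k$, and $F\in\mathbb R^{d\times m}$, such that $\Theta=WAJ_0^{-1}$ satisfies*

$$\Theta\Theta^\top+FF^\top=I_d.$$

*Proof.* The matrices $M=W^{-1}W^{-\top}$ and $S=J_0^{-1}J_0^{-\top}$ are positive definite, and

$$I-\Theta\Theta^\top=W(M-ASA^\top)W^\top.$$

It suffices to make $M-ASA^\top$ positive semidefinite of rank $m$.

Use blocks of sizes $d_k$ and $m$, and take $A=\operatorname{diag}(A_1,\delta I_m)$. For small $\delta$, the lower-right block $M_{22}-\delta^2S_{22}$ is positive definite. Let $\Phi(A_1,\delta)$ be its Schur complement in $M-ASA^\top$. This is a smooth function with symmetric values, and

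$$\Phi(A_1,0)=C-A_1S_{11}A_1^\top,\qquad C=M_{11}-M_{12}M_{22}^{-1}M_{21}\succ0.$$

It vanishes at the invertible matrix $A_1=C^{1/2}S_{11}^{-1/2}$. There its derivative in $A_1$ is

$$H\mapsto-HS_{11}A_1^\top-A_1S_{11}H^\top,$$

which maps onto the symmetric matrices because $S_{11}A_1^\top$ is invertible. By the implicit function theorem, for small $\delta\ne0$ there is an invertible $A_1$ with $\Phi(A_1,\delta)=0$. A symmetric matrix with a positive definite $m\times m$ block and zero Schur complement is positive semidefinite of rank $m$. □

Let $U\in\mathbb R^{m\times k}$ have uniformly random orthonormal columns, and define

$$c=\frac{m+2}{k+2},\qquad E=\big(\Theta\ \big|\ \sqrt c\,FU\big),\qquad R=\binom{\Theta^{-1}}{0}.\tag{3}$$

Then $ER=I_d$. We will use the standard moments of a uniform unit vector $u\in\mathbb R^m$: for symmetric $Q$,

$$\mathbb E\,(uQu^\top-1)^2=\frac{(\operatorname{tr}Q)^2+2\operatorname{tr}Q^2}{m(m+2)}-\frac{2\operatorname{tr}Q}{m}+1.\tag{4}$$

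**Lemma B.2 (Sketch).** *Put $H=EE^\top-I_d$ and fix $x\in\mathbb R^d$.*

*(i) We have $\mathbb E(xHx^\top)^2\le\Delta_k^2|x|^4$, and $H=0$ if $k=m$.*

*(ii) If $g\ge3$ and $\theta=4\sqrt{g/k}\le1$, then $\mathbb P\big(|xHx^\top|>\theta|x|^2\big)\le2e^{-g}$.*

*Proof.* We have $H=F(cUU^\top-I_m)F^\top$, which vanishes if $k=m$. In general,

$$xHx^\top=|xF|^2(cB-1),\qquad |xF|\le|x|,$$

where $B$ is distributed as the squared length of the first $k$ coordinates of $u$. Applying (4) to $c$ times a rank-$k$ orthogonal projection gives $\mathbb E(cB-1)^2=\Delta_k^2$. This proves (i).

For $k<m$, Lemma 2.2 of Dasgupta & Gupta (2003) states that $\exp\big(k(1-\beta+\log\beta)/2\big)$ bounds $\mathbb P(B\le\beta k/m)$ when $0<\beta<1$, and bounds $\mathbb P(B\ge\beta k/m)$ when $\beta>1$. Hence

$$\mathbb P\big(|mB/k-1|>t\big)\le2e^{-kt^2/12}\qquad(0<t<1).$$

Take $t=\sqrt{12g/k}$. Outside this event, the identity

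$$cB-1=(1-\Delta_k^2)(mB/k-1)-\Delta_k^2$$

gives $|cB-1|\le t+2/k$. Finally, $k\ge16g$ implies $2/k\le\frac12\sqrt{g/k}\le\theta-t$. □

### B.2 Multi-Layer Query Elimination

**Lemma B.3 (Normalised block intertwining).** *Let a block have query matrix $W$, and let $A,E,R$ be as above. Let $E'\in\mathbb R^{d\times(d+k)}$ be arbitrary if $s=0$, and let $E'=E$ if $s=1$. Write $B_E$ for the block with both normalisers replaced by $\nu_E$. There is a plain block $\widetilde B$, with $\tau=1$ and query matrix $\binom{J_0}{0}$, such that*

$$\widetilde B(XE)=B_E(X)E'.$$

*Proof.* Set

$$\widetilde W_K=RW_KA^{-\top},\qquad\widetilde W_V=RW_V,\qquad\widetilde W_O=W_OE.$$

Multiply the MLP readers on the left by $R$, and set $\widetilde W_{\rm down}=W_{\rm down}E'$.

The plain normaliser maps $xE$ to $\nu_E(x)E$. The queries are therefore $\nu_E(x)\Theta J_0=\nu_E(x)WA$, and the keys are $\nu_E(x)W_KA^{-\top}$. The factors $A_i$ cancel within each head, so the logits are those of $B_E$. The values also agree.

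After attention the stream is thus $ZE$, where $Z$ is the corresponding stream of $B_E$. The block output is $sZE+\mathrm{MLP}(\nu_E(Z))E'=B_E(X)E'$. □

*Proof of Theorem 2.1.* Take $J_0$ from Lemma A.2 and draw each $E_\ell$ independently by (3). Put $E_{L+1}=(I_d|0)$.

*(a)* Multiply the embeddings by $E_1$, and apply Lemma B.3 to block $\ell$ with $E'=E_{\ell+1}$. By induction, the plain stream entering block $\ell$ is the stream of $T_{\mathbf E}$ multiplied by $E_\ell$. Since $E_{L+1}$ preserves lengths, the final normaliser is exact. Pad the LM head with zero rows and apply Lemma A.2.

*(b)* We have $\xi_E(x)=xHx^\top/\rho(x)^2$. Apply Lemma B.2(i).

*(c)* The MLP input depends on $E_\ell$, so we cannot apply Lemma B.2 to it directly. We express it through vectors that do not depend on $E_\ell$.

*Step 1 (a fixed list).* Condition on $E_1,\dots,E_{\ell-1}$. This fixes the at most $q=n(h+2)$ vectors $x_a$, $z_a^*$ and $v_b^i$ of (2). Normalise the non-zero ones to unit length. Apply Lemma B.2(ii), with $g=\log(2Lq^2/p)>3$, to these unit vectors and to their pairwise sums and differences.

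There are at most $q^2$ tests per block. So all tests in all blocks succeed with probability at least $1-p$. Assume that they do. In particular $|\xi_E(x_a)|\le\theta$, which is the first claim.

For unit vectors $u,v$ from the list, polarisation gives

$$|uHv^\top|\le\tfrac{\theta}{4}\big(|u+v|^2+|u-v|^2\big)=\theta.$$

Consequently every linear combination $z=\sum_jc_ju_j$ of listed vectors satisfies

$$|zHz^\top|\le\theta\Big(\sum_j|c_j|\,|u_j|\Big)^2,\tag{5}$$

even if its coefficients depend on $E_\ell$.

*Step 2 (perturbation of attention).* Suppose $\theta\chi_\ell\le1/32$, and put $\lambda_a=(1+\xi_E(x_a))^{-1/2}$. Then

$$|\log\lambda_a|\le\theta,\qquad|\lambda_a\lambda_b-1|\le2\theta.$$

In $T_{\mathbf E}$ the logit at $(a,b)$ is multiplied by $\lambda_a\lambda_b$, so it moves by at most $2\theta\Lambda$. On unmasked pairs, the new attention weights $\widehat\pi$ therefore satisfy

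$$\big|\log(\widehat\pi^i_{ab}\lambda_b/\pi^i_{ab})\big|\le\theta(4\Lambda+1)\le\tfrac18.$$

The actual stream after attention is

$$z_a=z_a^*+\sum_{i,b}(\widehat\pi^i_{ab}\lambda_b-\pi^i_{ab})v_b^i.$$

Using $|e^t-1|\le2|t|$ for $|t|\le1$, we obtain

$$\sum_{i,b}|\widehat\pi^i_{ab}\lambda_b-\pi^i_{ab}|\,|v_b^i|\le8\theta\chi_\ell\,\rho(z_a^*)\le\tfrac14\rho(z_a^*).\tag{6}$$

*Step 3 (the second normaliser).* Since $\rho$ is 1-Lipschitz, (6) gives $\rho(z_a)\ge\frac34\rho(z_a^*)$. By (5) and (6),

$$|z_aHz_a^\top|\le\theta\big(\tfrac54\rho(z_a^*)\big)^2.$$

Hence $|\xi_E(z_a)|\le25\theta/9\le3\theta$.

*(d)* The inequality $|\nu(z)-\nu(z^*)|\le2|z-z^*|/\rho(z^*)$, together with (6) and Step 3, gives

$$|\nu_E(z_a)-\nu(z_a^*)|\le3\theta+16\theta\chi_\ell\le19\theta\chi_\ell.$$

Let $T^{(\ell)}$ use sketched denominators in its first $\ell$ blocks only. The networks $T^{(\ell)}$ and $T^{(\ell-1)}$ have the same stream entering block $\ell$. Since $s=0$, their outputs are the same $\Gamma_\ell$-Lipschitz function of $\nu_E(Z)$ and $\nu(Z^*)$, respectively. Summing over $\ell$ proves the claim. □

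*Proof of Corollary 2.3.* Construct $E$ for the chosen block with $k=m$. Then $EE^\top=I$, so $\nu_E=\nu$. Use this one lift throughout the network. In the chosen block, apply Lemma B.3 with $E'=E$. Elsewhere, multiply readers on the left by $R$ and writers on the right by $E$. The stream is always the original stream multiplied by $E$, and the output is unchanged. If weights are shared, use the block of Lemma B.3 at every layer. Lemma A.2 finishes the proof. □

## C Optimality of the Lift

*Proof of Theorem 2.4. Upper bound.* For $k\ge1$, take $J_0=I$ in (3). Every outcome is a $k$-lift of $W$. By Lemma B.2(i) and Fubini's theorem, some outcome has integrated distortion at most $\Delta_k^2$. For $k=0$, the lifts $\delta W$ have distortion tending to $1=\Delta_0^2$ as $\delta\to0$.

*Lower bound.* We make the query subspaces of the heads nearly coincide. Write $\mathbb R^d=\mathbb R^{d_k}\oplus\mathbb R^m$, split $I_m=(P_2|\cdots|P_h)$ into blocks of $d_k$ columns, and put $P_1=0$. For $\delta>0$, the blocks

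$$W^i=\binom{I_{d_k}}{\delta P_i}$$

form an invertible matrix $W$. Let $\mu_1,\mu_2$ be uniform on the unit spheres of the two summands. Put $\mu=w\mu_1+(1-w)\mu_2$, where $0<w<1$.

Let $E$ be a $k$-lift of $W$. Since $\Delta_k\le1$, we may assume that its distortion is at most 1.

*Step 1 (the top rows are bounded).* Cauchy–Schwarz gives $\int|xE|^2d\mu_1\le1+w^{-1/2}$. The top $d_k$ rows of $E$ thus have squared Frobenius norm at most

$$C_w=d_k(1+w^{-1/2}).$$

*Step 2 (only $k$ columns see the second summand).* Let $E^i$ be the $i$-th group of columns. The preimage under $E^i$ of the column space of $W^i$ has dimension at least $d_k$. After multiplying $E^i$ on the right by an orthogonal matrix, its first $d_k$ columns therefore have the form $W^iA_i$. This operation does not change $|xE|$.

These columns have top part $A_i$ and bottom part $\delta P_iA_i$. By Step 1, their bottom parts have total squared Frobenius norm at most $\delta^2C_w$. Exactly $k$ other columns remain. Let $G\in\mathbb R^{m\times k}$ be their bottom part. For every unit $u\in\mathbb R^m$,

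$$\big|\,|(0,u)E|^2-|uG|^2\big|\le\delta^2C_w.\tag{7}$$

*Step 3 (rank forces variance).* Suppose $k\ge1$, and put $Q=GG^\top$ and $t=\operatorname{tr}Q$. Since $Q$ has rank at most $k$, we have $\operatorname{tr}Q^2\ge t^2/k$. By (4),

$$\mathbb E(|uG|^2-1)^2\ge\frac{(k+2)t^2}{km(m+2)}-\frac{2t}{m}+1\ge1-\frac{k(m+2)}{m(k+2)}=\Delta_k^2.$$

For $k=0$, the left side equals $1=\Delta_0^2$.

By (7) and the triangle inequality in $L^2(\mu_2)$, the square root of the distortion of $E$ is at least $\sqrt{1-w}\,(\Delta_k-\delta^2C_w)$. Let $\delta\to0$, and then $w\to0$. □

## D Change of Basis Across the MLP Skip

### D.1 Same Depth

**Lemma D.1 (Multiplication by an odd polynomial).** *Let $\sigma$ be GELU or SiLU, and let $P$ be an odd polynomial of degree at most $2r-1$. On any bounded subset of $\mathbb R^d\times\mathbb R$, the map $(u,t)\mapsto uP(t)$ is a uniform limit of bias-free $\sigma$-MLPs with $(r+1)(d+1)$ neurons.*

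*Proof.* The function $\sigma(z)-z/2$ equals

$$\frac1{\sqrt{2\pi}}\sum_{j\ge0}\frac{(-1)^jz^{2j+2}}{2^jj!\,(2j+1)}\quad\text{for GELU},\qquad \frac z2\tanh\frac z2\quad\text{for SiLU}.$$

In both cases $\sigma'(z)=\frac12+\sum_{j\ge0}b_jz^{2j+1}$ near zero, with every $b_j\ne0$.

The matrix $(i^{2j+1})_{1\le i\le r,\ 0\le j<r}$ is a rescaled Vandermonde matrix, hence invertible. For small $\beta>0$, we can therefore choose $c_1,\dots,c_r=O(\beta^{1-2r})$ so that $\sum_{i=1}^rc_i\sigma'(i\beta t)$ matches the coefficients of $P$ in degrees $1,3,\dots,2r-1$. Put $c_0=-\sum_{i\ge1}c_i$ to cancel the constant term. Then, uniformly for bounded $t$,

$$\sum_{i=0}^rc_i\sigma'(i\beta t)=P(t)+O(\beta^2).$$

For fixed $\beta$, as $\delta\to0$,

$$\sum_{i=0}^rc_i\,\frac{\sigma(i\beta t+\delta u_j)-\sigma(i\beta t)}{\delta}\longrightarrow u_j\sum_{i=0}^rc_i\sigma'(i\beta t)$$

uniformly on bounded sets. Over all $j\le d$, these expressions use at most $(r+1)(d+1)$ distinct neurons. □

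*Proof of Theorem 3.1.* The proofs of Theorem 2.1(b) and (c) do not use $s=0$.

Use a plain network of width $d+k+1$ with $\tau^2=1/2$, and build the lifts (3) from the corresponding $J_0$. Put $E_{L+1}=(I_d|0)$. The stream is $(v,1/\sqrt2)$. Its last coordinate comes from the token embedding and is never changed. The denominator is then $\rho(v)$, so block $\ell$ can read

$$u=\frac{vR_\ell}{\rho(v)},\qquad t=\frac1{\rho(v)}.$$

Take the remaining embedding coordinates, the attention sublayers and the LM head as in Theorem 2.1(a). Consider first the ideal MLP sublayer

$$v\mapsto v+\mathrm{MLP}_\ell(u)E_{\ell+1}+vR_\ell(E_{\ell+1}-E_\ell).\tag{8}$$

It sends $zE_\ell$ to $\big(z+\mathrm{MLP}_\ell(\nu_{E_\ell}(z))\big)E_{\ell+1}$. The ideal network therefore computes $T_{\mathbf E}$. Its streams are bounded, and its sublayers are Lipschitz on bounded sets, uniformly in the length.

It remains to approximate the factor $vR_\ell=u/t$ in the last term of (8). Let

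$$P_r(t)=t\sum_{j=0}^{r-1}(1-t^2)^j,\qquad\text{so that}\qquad uP_r(t)=vR_\ell\big(1-(1-t^2)^r\big).$$

Within distance 1 of the ideal streams we have $\rho(v)\le\rho_*$. Hence

$$|uP_r(t)-vR_\ell|\le\rho_*\|R_\ell\|_{\rm op}\,e^{-r/\rho_*^2}.$$

By Lemma D.1, $(r+1)(d+1)$ additional neurons approximate $uP_r(t)$ there to within $e^{-r/\rho_*^2}$. Multiply their output by $E_{\ell+1}-E_\ell$. Lemmas A.3 and A.2 give the result. □

### D.2 Three Extra Coordinates

*Proof of Theorem 3.2.* A small perturbation of the query matrices changes each attention sublayer by a uniformly small amount, since $|\nu|\le1$. By Lemma A.3, we may therefore assume that they are invertible, at a cost of $\eta/2$.

We build a plain network of width $d+2$ with $\tau=1$, depending on a large parameter $K$.

*Step 1 (scaled coordinates).* At each stage we write the stream as

$$y=(K^{e_0}w_0,\ K^{e_1}w_1,\ K^{e_2}w_2),\qquad w_0\in\mathbb R^d,\quad w_1,w_2\in\mathbb R,$$

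with prescribed integer exponents whose maximum $e$ is positive. Let $r(w)$ be the Euclidean norm of the components whose exponent equals $e$. Then

$$\rho(y)=K^e\,r_K(w),\qquad r_K(w)^2=r(w)^2+O(K^{-2})$$

for bounded $w$. After rescaling its readers by powers of $K$, a sublayer reads $w/r_K(w)$. This equals $w/r(w)+O(K^{-2})$ wherever $w$ is bounded and $r(w)$ is bounded away from zero.

A sublayer can write to a component in two ways. It can *add*, by writing at the current exponent. It can also *overwrite*, by writing at a strictly larger exponent. In the new scaled coordinate, the old content carried by the skip is then $O(K^{-1})$.

The *ideal* sublayer reads $w/r(w)$ exactly and discards overwritten content. It does not depend on $K$.

*Step 2 (one original block).* Let $x$ enter block $\ell$ of $T$, let $z$ be the stream after attention, and let $x'$ be the output. Let $W$ be the query matrix of the block. Put $\Theta=WJ_0^{-1}$ and abbreviate $\rho=\rho(x)$. We use five sublayers. The exponents in the table are relative to $5\ell$.

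| Sublayer | Divisor $r(w)$ | Ideal state afterwards | Exponents afterwards |
|---|---|---|---|
| start | | $(x,\ 1,\ 1)$ | $(0,0,-1)$ |
| 1. linear MLP | $\rho$ | $(x/\rho,\ 1/\rho,\ 1)$ | $(1,2,-1)$ |
| 2. linear MLP | $1/\rho$ | $(x\Theta,\ 1/\rho,\ \rho)$ | $(2,2,3)$ |
| 3. attention | $\rho$ | $(z\Theta,\ 1,\ \rho)$ | $(2,4,3)$ |
| 4. linear MLP | $1$ | $(z,\ 1,\ 1)$ | $(5,5,4)$ |
| 5. original MLP | $\rho(z)$ | $(x',\ 1,\ 1)$ | $(5,5,4)$ |

Each divisor is determined by the preceding row. We verify the updates.

1. The sublayer reads $(x/\rho,1/\rho,1/\rho)$. It overwrites $w_0$ and $w_1$ with the first two components.
2. It reads $(x,1,\rho)$. It overwrites $w_0$ with $x\Theta$ and $w_2$ with $\rho$.
3. It reads $(\nu(x)\Theta,\rho^{-2},1)$. The plain query matrix $K\binom{J_0}{0}$ produces $w_0J_0/r_K(w)$, whose ideal value is $\nu(x)W$. Keys and values are read through $\Theta^{-1}W_K$ and $\Theta^{-1}W_V$, and the result is added to $w_0$ through $W_O\Theta$. The additional value coordinate carries the last read component, which is 1 at every token. Its attention average is also 1, and this overwrites $w_1$.
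4. It reads $(z\Theta,1,\rho)$. From the first two components it overwrites the state with $(z,1,1)$.
5. The first read component is $\nu(z)$. The sublayer adds $\mathrm{MLP}_\ell(\nu(z))$ to $w_0$.

The last row is the starting state for block $\ell+1$. The embeddings produce the starting state for $\ell=1$, with the two constants placed in the token table. After block $L$, the final normaliser supplies $\nu(x')$ to the LM head. So the ideal network computes $T$.

*Step 3 (size and error).* Sublayers 1, 2 and 4 each apply a linear map to $d+1$ read coordinates. All three activations satisfy $\sigma(t)-\sigma(-t)=t$, so $2d+2$ neurons implement each map exactly. Place an attention sublayer with query matrix $\binom{J_0}{0}$ and $W_O=0$ before each of sublayers 1, 2 and 5. This gives four blocks of the form (1).

The streams of $T$ are bounded uniformly in the length. Hence all ideal states are bounded and all divisors are bounded away from zero. On a fixed neighbourhood of these states, each ideal sublayer is Lipschitz uniformly in the length, and the actual sublayer differs from it by $O(K^{-1})$ in scaled coordinates. Lemma A.3 gives output error $O(K^{-1})$.

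Choose $K$ large and apply Lemma A.2. All weights are bounded by a constant times $K^{O(L)}$.

*Step 4 (gated activations).* For the gate $g\in\{\mathrm{SiLU},\mathrm{GELU}\}$ we have $g''(0)\ne0$, and

$$g(a)b-g(-a)b=ab,\qquad \frac{K^2}{g''(0)}\big(g(t/K)+g(-t/K)\big)t=t^3+O(K^{-2})$$

for bounded $t$. Each expression uses two gated neurons.

Add a scalar component $w_3$, initially zero, with relative exponent $-4$ at the start of a block. Put $t=1/\rho$, and modify the three linear sublayers as follows.

- Sublayer 1 reads $xt$ and $t$. It overwrites $(w_0,w_1,w_3)$ with $(xt^2,t^2,t^3)$, at relative exponents $(1,2,1)$.
- Sublayer 2 now has divisor $t^2$ and reads $(x,1,\rho^2,1/\rho)$. It overwrites $w_0$ with the product $(x\Theta)\cdot1$, and $w_2$ with $\rho^2\cdot\rho^{-1}=\rho$.
- Sublayer 4 obtains its linear map by multiplying by the read component $w_1/r=1$.

Sublayer 3 does not use the old value of $w_1$, so sublayers 3 and 5 are unchanged. The component $w_3$ never has the largest exponent. Its relative exponent 1 becomes $-4$ at the next block, as required.

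Each auxiliary MLP has at most $2d+4$ neurons. The ideal updates are polynomials in $w/r(w)$, so the error argument of Step 3 applies as before. □
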